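# The Complexity of Deciding the Existence of Local Saddle Points for Augmented Lagrangian Functions

Claude

*Autonomous unpublished manuscript*

For polynomial programs with rational data, we prove that deciding whether a given rational feasible point belongs to a local saddle point of the augmented Lagrangian is complete for the universal theory of the reals. This remains true for quadratic data, at a unique global minimizer with linearly independent active gradients, when the weak second-order sufficient condition fails along only one ray. Two other relaxations of second-order sufficiency admit exact tests without a constraint qualification. For a given multiplier whose Hessian is positive semidefinite, with one null line, on the subspace of the standard second-order condition, the question is polynomial-time equivalent to PosSLP. With a null plane it is coNP-hard. If second-order sufficiency holds with direction-dependent multipliers, the question is equivalent to semidefinite feasibility when the critical cone is a subspace, and is coNP-hard in general.

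## 1. Introduction

We study the program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i=1,\dots,m,\qquad h_j(x)=0,\ j=1,\dots,l,\qquad x\in\mathbb R^n,\tag{P}$$

where $f,g_i,h_j$ are polynomials with rational coefficients. Its ordinary Lagrangian is

$$L(x,\lambda,\mu)=f(x)+\sum_{i=1}^m\lambda_ig_i(x)+\sum_{j=1}^l\mu_jh_j(x).\tag{1.1}$$

A solution of a nonconvex program need not minimize $L$ for any multiplier. The augmented Lagrangians of Hestenes [1], Powell [2], and Rockafellar [3] are meant to repair this, and they succeed locally exactly when they have a local saddle point. Sun et al. [4] proved existence of such points for several classes of augmented Lagrangians under the standard second-order sufficient condition, which requires a positive definite Hessian on a subspace. Zhao, Zhang, and Zhou [5] asked whether milder hypotheses would do, and showed that positivity on the critical cone is enough. This weak condition characterizes quadratic growth of the quadratic augmented Lagrangian [6], but it is not necessary for a saddle point. Necessary and sufficient conditions are known in terms of perturbation functions and exact penalties [3, 7, 8], but they do not come with efficient tests. Some hypothesis is needed: the classical example $\min\{t^4+st: s=0\}$ has no saddle point, and even quadratic growth does not guarantee one when multipliers are not unique [9].

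This leaves the question of how far a verifiable existence theory can go beyond second-order sufficiency. We answer it in terms of computational complexity. The terms in the following summary are defined in Section 2.

| Hypothesis at $x^*$ | Existence of a local saddle point |
|---|---|
| None | $\forall\mathbb R$-complete |
| LICQ; Hessian nonnegative on the critical cone and zero there on one ray only | $\forall\mathbb R$-complete |
| Prescribed multiplier of nullity one | Equivalent to PosSLP |
| LICQ; nullity two | coNP-hard |
| No-gap condition; critical cone a subspace | Equivalent to semidefinite feasibility |
| No-gap condition | coNP-hard |

The two sufficient conditions compared in [5] thus behave very differently at their boundaries. If the standard condition degenerates along one line, polynomially many exact arithmetic operations settle the question. If the weak condition degenerates along one ray, the question is already as hard as with no hypothesis. For the two coNP-hard rows we do not determine the exact class.

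Murty and Kabadi [10] and Ahmadi and Zhang [11] studied the complexity of recognizing local minimizers. Our lower bounds concern a different difficulty: in all our instances the data are quadratic and $x^*$ is known in advance to be the unique global minimizer. We know of no earlier complexity classification for saddle points of augmented Lagrangians. Borrowed techniques are credited where they are used.

Section 2 contains the definitions and two computational lemmas. Section 3 proves the three upper bounds and then their converses, and ends with an example.

## 2. Notation and Definitions

Write $G=(g_1,\dots,g_m)^T$, $h=(h_1,\dots,h_l)^T$, and $v_+$ for the componentwise positive part of $v$. The input consists of (P) and a rational feasible point $x^*$. Its length is $N$, with coefficients written in binary and exponents in unary. Let $I$ be the set of inequalities active at $x^*$, and let $\Lambda$ be the set of KKT multipliers. LICQ and MFCQ denote the linear independence and Mangasarian–Fromovitz constraint qualifications.

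*Definition 2.1.* Let $L_r$ be the function (3.1) below and let $\lambda\ge0$. The triple $(x^*,\lambda,\mu)$ is a *local saddle point* if there are $r,\delta>0$ such that

$$L_r(x^*,\lambda',\mu')\le L_r(x^*,\lambda,\mu)\le L_r(x,\lambda,\mu)\tag{2.1}$$

for all $\lambda'\ge0$, all $\mu'$, and all $x$ with $\|x-x^*\|\le\delta$. The problem SADDLE asks whether such $(\lambda,\mu)$ exists.

*Definition 2.2.* For $(\lambda,\mu)\in\Lambda$, put $J=\{i:\lambda_i>0\}$ and

$$\begin{aligned}M'&=\{d:\nabla h_j(x^*)^Td=0\ \text{for all }j,\ \ \nabla g_i(x^*)^Td=0\ \text{for }i\in J\},\\ M&=\{d\in M':\nabla g_i(x^*)^Td\le0\ \text{for }i\in I\setminus J\}.\end{aligned}\tag{2.2}$$

The critical cone $M$ does not depend on the multiplier. Consider the form $d^T\nabla^2_{xx}L(x^*,\lambda,\mu)d$.

1. The *standard* second-order condition requires it to be positive on $M'\setminus\{0\}$. The *weak* condition requires this on $M\setminus\{0\}$.
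2. The multiplier has *nullity $k$* if the form is nonnegative on $M'$ and its zeros in $M'$ form a subspace of dimension $k$.
3. The *no-gap condition* holds if $\Lambda\ne\emptyset$ and, for each $d\in M\setminus\{0\}$, the form is positive at $d$ for some multiplier, which may depend on $d$.

*Definition 2.3.* A problem is in $\exists\mathbb R$ if it reduces in polynomial time to the truth of an existential sentence about polynomial inequalities over the reals. The complements of these problems form the class $\forall\mathbb R$, which contains coNP. *Semidefinite feasibility* asks whether $B_0+\sum_jy_jB_j\succeq0$ has a real solution, for given rational symmetric $B_j$. *PosSLP* asks whether the integer computed from $1$ by a given sequence of additions, subtractions, and multiplications is positive.

An *operation* will mean an exact rational arithmetic operation or a comparison. A decision problem solvable with polynomially many operations is solvable in polynomial time with a PosSLP oracle [12]. Equivalence to PosSLP refers to such oracle reductions; all our other reductions are many-one. Hypotheses on instances are treated as promises.

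The first lemma replaces infinitesimals by repeated squaring, a standard device; compare [13].

**Lemma 2.4.** *Fix $k$ and a bound on the number of quantifier blocks. There are polynomials $\pi_1,\dots,\pi_k$ with the following property. Let $\Phi(e_1,\dots,e_k)$ be a prenex formula over the reals, of length at most $N$, that obeys this bound. Suppose that $\Phi$ holds for $1\gg e_1\gg\dots\gg e_k>0$, that is,*

$$\exists a_1>0\ \forall e_1\in(0,a_1)\ \cdots\ \exists a_k>0\ \forall e_k\in(0,a_k):\ \Phi.$$

*Then $\Phi$ holds at $e_i=2^{-2^{\pi_i(N)}}$.*

*Proof.* Leave $e_1$ free and eliminate all later quantifiers. By [14, Theorem 14.16], the result is a Boolean combination of sign conditions on univariate integer polynomials whose degrees and coefficient lengths are at most $2^{N^{O(1)}}$. By Cauchy's root bound, its truth value is constant on $(0,2^{-2^{\pi_1(N)}}]$ for a suitable $\pi_1$. The right endpoint is defined by $\pi_1(N)$ squaring equations in new variables. Substitute it for $e_1$ and repeat. □

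The second lemma follows Tardos's method of fixing one variable at a time [15]. Part (b) is essentially due to Granot and Skorin-Kapov [16]. We use the fact that rational convex quadratic programs are solvable in polynomial time [17].

**Lemma 2.5.** *(a) Let $S$ be a symmetric $k\times k$ rational matrix with eigenvalues in $[2^{-b},2^b]$, where $b$ is given. For every rational $q$, the system*

$$\nu\ge0,\qquad s=S\nu+q\ge0,\qquad \nu^Ts=0\tag{2.3}$$

*can be solved with a number of operations polynomial in $k$ and $b$.*

*(b) A rational program $\min\{q^Tp+\frac12p^TWp: Dp\le v\}$ with $W\succ0$ can be solved, or found infeasible, with a number of operations polynomial in the encoding length of $W$ and $D$ alone.*

*Proof.* (a) If $q=0$, then $\nu=0$. Otherwise scale so that $\|q\|_\infty=1$. The solution satisfies $\|\nu\|\le2^b\|q\|$, and some entry of $(\nu,s)$ is at least $\beta=1/(1+k2^b)$.

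By bisection, round $S$ symmetrically and $q$ to $O(b+\log k)$ bits, and solve the rounded system by [17]. Strong monotonicity gives

$$\|\tilde\nu-\nu\|\le2^{b+1}\big(\|\tilde S-S\|\,\|\nu\|+\|\tilde q-q\|\big).$$

So the precision can be chosen to determine all entries of $(\nu,s)$ within $\beta/3$. This reveals a positive entry.

If $s_i>0$, set $\nu_i=0$ and delete row and column $i$. If $\nu_i>0$, eliminate $\nu_i$ using $s_i=0$. Principal submatrices and Schur complements inherit the eigenvalue bounds, so at most $k$ such rounds solve (2.3).

(b) Given a rational vector and an integer $T$, the algorithm of Frank and Tardos [18] returns an integer vector on which every integer linear form of $1$-norm less than $T$ has the same sign. Its operation count and output length are polynomial in the dimension and $\log T$.

Apply it to $(q,v)$. By Farkas' lemma and Cramer's rule, such signs, with $\log T$ polynomial, decide feasibility. They also decide whether a given independent set of active rows yields a KKT point. Solve the replaced program by [17] and take the support of a basic multiplier. The same active set solves the original program. □

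## 3. Deciding the Existence of Local Saddle Points

We use the augmented Lagrangian of [5],

$$L_r(x,\lambda,\mu)=f(x)+\mu^Th(x)+\frac r2\|h(x)\|^2+\inf_{u\le-G(x)}\{-\lambda^Tu+r\sigma(u)\},\tag{3.1}$$

with the hypotheses made there:

(A1) $\sigma$ vanishes at $0$ and is positive elsewhere;

(A2) $\sigma$ does not decrease when one coordinate moves away from $0$;

(A3) $\sigma$ is $C^1$, with $\nabla\sigma(0)=0$;

(A4) $\sigma$ is $C^2$ near $0$, with $\nabla^2\sigma(0)\succ0$.

To lighten notation we write $x^*=0$. The input polynomials never need to be re-expanded around $x^*$. Given $(\lambda,\mu)$, let $c$ list the $h_j$ and the $g_i$ with $i\in J$, and let $\hat g$ list the $g_i$ with $i\in I\setminus J$. Put

$$\ell=L(\cdot,\lambda,\mu)-f(0),\qquad \rho^2=\|c\|^2+\|\hat g_+\|^2,\qquad \Psi_r=\ell+r\rho^2.\tag{3.2}$$

We begin with a familiar kind of reformulation; compare [3, 8].

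**Lemma 3.1.** *The triple $(0,\lambda,\mu)$ is a local saddle point if and only if $(\lambda,\mu)\in\Lambda$ and $\Psi_r\ge0$ near $0$ for some $r>0$. In particular, SADDLE does not depend on $\sigma$.*

*Proof.* Feasibility gives $L_r(0,\lambda',\mu')\le f(0)$, with equality for $\lambda'=0$. Hence (2.1) is equivalent to

$$f(x)-f(0)+\mu^Th(x)+\frac r2\|h(x)\|^2-\lambda^Tu+r\sigma(u)\ge0\quad\text{for }\|x\|\le\delta,\ u\le-G(x).\tag{3.3}$$

Assume (3.3). Taking $x=0$ and $u$ a small positive multiple of a coordinate vector shows that $\lambda_i=0$ for $i\notin I$. Next take $u_i=-g_i(x)$ for $i\in J$ and $u_i=-g_i(x)_+$ otherwise. Since $\sigma(u)=O(\|u\|^2)$, we get $\Psi_{r'}\ge0$ near $0$ for some $r'$. As $\rho^2=O(\|x\|^2)$, this forces $\nabla\ell(0)=0$.

Conversely, let $(\lambda,\mu)\in\Lambda$ and $\Psi_{r_0}\ge0$ near $0$. With $v=-G(x)-u\ge0$, the left side of (3.3) equals

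$$\ell+\lambda^Tv+\tfrac r2\|h\|^2+r\sigma(u).$$

By (A1)–(A4), there is $\alpha>0$ with $\sigma(u)\ge\alpha\min\{\|u\|^2,\varepsilon^2\}$ for all small $\varepsilon$. Take $r\ge\max\{2r_0,2r_0/\alpha\}$.

If $\|u\|\le\varepsilon$, use

$$\rho^2\le\|h\|^2+2\|u\|^2+2\sum_{i\in J}v_i^2 .$$

For small $\varepsilon$ and $\delta$ we have $2r_0v_i^2\le\lambda_iv_i$ for $i\in J$, so the left side of (3.3) is at least $\Psi_{r_0}\ge0$. If $\|u\|\ge\varepsilon$, it is at least $\ell+r\alpha\varepsilon^2$, which is nonnegative after shrinking $\delta$. □

The definition of SADDLE has existential quantifiers followed by universal ones. The existential ones can be removed.

**Theorem 3.2.** *SADDLE belongs to $\forall\mathbb R$. If a local saddle point exists, then for $\sigma(u)=\|u\|^2$ there is one with $r$, $1/\delta$, $\|\lambda\|_\infty$, and $\|\mu\|_\infty$ at most $2^{2^{N^{O(1)}}}$.*

*Proof.* Take $\sigma(u)=\|u\|^2$. Call $R>0$ admissible if (3.3) holds with $r=R$ and $\delta=1/R$ for some $(\lambda,\mu)$ in the box $[0,R]^m\times[-R,R]^l$. If a saddle point exists, all large $R$ are admissible. By Lemma 2.4, a saddle point exists exactly when $R=2^{2^{\pi(N)}}$ is admissible, where $\pi$ is a fixed polynomial. This proves the bound.

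For each pair $(x,u)$, the left side of (3.3) is affine in $(\lambda,\mu)$. By Helly's theorem, $R$ is inadmissible exactly when $m+l+1$ of these inequalities have no common solution in the box. By the minimax theorem, this means that some convex combination $\alpha+v^T\lambda+w^T\mu$ of their left sides is negative throughout the box, that is,

$$\alpha+R\|v_+\|_1+R\|w\|_1<0.$$

The existence of such pairs and weights is an existential sentence of polynomial length, with $R$ defined by repeated squaring. □

The next theorem needs neither a constraint qualification nor strict complementarity. Combining Newton's method with root separation is an established route to PosSLP bounds [12, 19]. The obstacle here is that the required penalty may be doubly exponential, which would make the Newton subproblems too ill-conditioned for Lemma 2.5(a). We therefore work with a much smaller penalty and recover the effect of all larger ones from one quadratic program.

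**Theorem 3.3.** *Let a rational $(\lambda,\mu)\in\Lambda$ of nullity at most one be part of the input. Whether $(x^*,\lambda,\mu)$ is a local saddle point can be decided with polynomially many operations, and hence in polynomial time with a PosSLP oracle.*

*Proof.* Call a positive number *moderate* if it and its reciprocal are at most $2^{N^{O(1)}}$, with constants independent of the instance.

*Step 1: convex slices.* Reorder the coordinates so that $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ and the null line, if there is one, is not contained in $\{t=0\}$. Let $H=\nabla^2_{zz}\ell(0)$, and let $A,B$ be the Jacobians of $c,\hat g$ with respect to $z$ at $0$.

Then $H$ is positive definite on $\ker A$, so $H+2KA^TA\succ0$ for large $K$. Its leading principal minors are polynomials in $K$ of polynomial encoding length. By Cauchy's bound we can fix a moderate integer $K$ with this property. The least eigenvalue is then moderate too. Hence there are moderate rational $\kappa,\eta$ such that

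$$W:=\nabla^2_{zz}\Theta+2K\sum_i(\hat g_i)_+\nabla^2_{zz}\hat g_i\succeq\kappa I,\qquad\Theta:=\ell+K\|c\|^2,\tag{3.4}$$

for $|t|,\|z\|\le\eta$.

On this set $\Psi_K$ is $\kappa$-strongly convex in $z$. Its gradient vanishes at $0$ and has a moderate Lipschitz constant. For $|t|$ below a moderate bound, its minimizer $z(t)$ over $\|z\|\le\eta$ is therefore interior, and $\|z(t)\|$ is at most a moderate multiple of $|t|$. Put

$$x(t)=(t,z(t)),\qquad \varepsilon(x)=\|(c(x),\hat g(x)_+)\|_\infty,\qquad\psi_r(t)=\min_{\|z\|\le\eta}\Psi_r(t,z).$$

For $r\ge K$ we have $\Psi_r\ge\Psi_K$, so every minimizer $z$ defining $\psi_r(t)$ satisfies

$$\tfrac\kappa2\|z-z(t)\|^2\le(r-K)\rho(x(t))^2.\tag{3.5}$$

In particular, these minimizers tend to $0$ with $t$. Call the side $t>0$ *good* if, for some $r\ge K$, we have $\psi_r(t)\ge0$ for all small $t>0$. Define the same for $t<0$. By Lemma 3.1, we have a saddle point exactly when both sides are good. It suffices to treat $t>0$.

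*Step 2: a criterion.* A semialgebraic function of $t$ has constant sign for small $t>0$ and has a limit in $[-\infty,\infty]$. There are thus two cases.

*Case 1: $\varepsilon(x(t))=0$ for small $t$.* Then $\psi_r(t)=\ell(x(t))$ for all $r\ge K$. The side is good exactly when $\ell(x(t))\ge0$ for small $t$.

*Case 2: $\varepsilon(x(t))>0$ for small $t$.* Let $(\bar\omega,\bar q,\bar c,\bar g)$ be the limit along $x(t)$ of the normalized data

$$\big(\ell/\varepsilon^2,\ \nabla_z\ell/\varepsilon,\ c/\varepsilon,\ \hat g/\varepsilon\big).\tag{3.6}$$

Here $\bar\omega$ may be infinite, and entries of $\bar g$ may be $-\infty$. We have $\|(\bar c,\bar g_+)\|_\infty=1$. Stationarity of $z(t)$ gives the finite value

$$\bar q=-2K(A^T\bar c+B^T\bar g_+).\tag{3.7}$$

For $r\ge K$, let $V_r$ be the minimum of the strongly convex function

$$m_r(p)=\bar q^Tp+\tfrac12p^THp+r\big(\|\bar c+Ap\|^2+\|(\bar g+Bp)_+\|^2\big).$$

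With $\varepsilon=\varepsilon(x(t))$, Taylor's formula shows that

$$\varepsilon^{-2}\big[\Psi_r(t,z(t)+\varepsilon p)-\ell(x(t))\big]\to m_r(p)$$

uniformly on bounded sets. By (3.5) the minimizing $p$ stay bounded. Hence

$$\psi_r(t)/\varepsilon^2\to\bar\omega+V_r.\tag{3.8}$$

The penalty term of $m_r$ is positive at its minimizer. Otherwise that minimizer would be stationary for $m_K$. By (3.7) the only stationary point of $m_K$ is $p=0$, where the penalty term is positive. It follows that $V_r$ is strictly increasing in $r$. Since $m_K$ is coercive, $V_r$ tends to

$$V_\infty=\min\{\bar q^Tp+\tfrac12p^THp:\ \bar c+Ap=0,\ \bar g+Bp\le0\},\tag{3.9}$$

where $\min\emptyset=+\infty$.

If $\bar\omega>-V_\infty$, the limit (3.8) is positive for some $r$. Otherwise strict monotonicity makes it negative for every $r$. So the side is good exactly when

$$\bar\omega>-V_\infty.\tag{3.10}$$

*Step 3: a finite test.* Given $\theta,\gamma>0$ and a point $\tilde x$, evaluate $\ell,\nabla_z\ell,c,\hat g,\varepsilon$ at $\tilde x$. If $\varepsilon\le\gamma$, accept exactly when $\ell\ge-\gamma$. If $\varepsilon>\gamma$, accept exactly when $\ell\ge-\varepsilon^2/\theta$ and the program

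$$\begin{aligned}\min_p\quad&\ell+\nabla_z\ell^Tp+\tfrac12p^THp+K\|c+Ap\|^2\\ \text{s.t.}\quad&\|c+Ap\|_\infty\le\theta\varepsilon,\qquad \hat g+Bp\le\theta\varepsilon\mathbf 1\end{aligned}\tag{3.11}$$

has value at least $\theta\varepsilon^2$. Its Hessian and constraint matrix do not depend on $\tilde x,\theta,\gamma$. By Lemma 2.5(b), the test takes polynomially many operations.

We claim that, for $1\gg\theta\gg t\gg\gamma>0$, all points with $\|\tilde x-x(t)\|\le\gamma^2$ are accepted if the side is good, and all are rejected otherwise.

In Case 1 this follows from Lipschitz continuity. In Case 2 the second branch of the test is taken, and the data (3.6) at $\tilde x$ lie in any prescribed neighborhood of their limit. Replace $p$ by $\varepsilon p$ in (3.11) and divide the objective by $\varepsilon^2$.

Suppose that (3.10) holds, but that rejections occur along a sequence with $\theta\to0$ and data tending to the limit. Since $\bar\omega>-\infty$, they are eventually caused by feasible points of the rescaled program with value below $\theta$. These points are bounded, by coercivity. A cluster point is feasible for (3.9) and gives $\bar\omega+V_\infty\le0$, a contradiction.

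Suppose that (3.10) fails, and fix $\theta$. If $\bar\omega=-\infty$, the requirement $\ell\ge-\varepsilon^2/\theta$ fails for data near the limit. Otherwise $V_\infty$ is finite. For data near the limit, a solution of (3.9) is then feasible for the rescaled program, with value below $\theta$. This proves the claim.

Both "all such points are accepted" and "all such points are rejected" are formulas of polynomial length with boundedly many quantifier blocks. Lemma 2.4 therefore supplies values of $\theta,t,\gamma$, each obtained by polynomially many squarings, at which the test is correct. Any moderate upper bound on $t$ can be included in these formulas.

*Step 4: computing $\tilde x$.* Fix this $t$ and start from $z=0$. At the current point, let $D$ be the Jacobian of $\hat g$ with respect to $z$. Replace $z$ by $z+p$, where $p$ minimizes

$$\chi(p)=\nabla_z\Theta^Tp+\tfrac12p^TWp+K\|(\hat g+Dp)_+\|^2 .$$

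The minimizer is $p=-W^{-1}(\nabla_z\Theta+D^T\nu)$, where $\nu=2K(\hat g+Dp)_+$ solves (2.3) with

$$S=\tfrac1{2K}I+DW^{-1}D^T,\qquad q=DW^{-1}\nabla_z\Theta-\hat g.$$

The eigenvalues of $S$ are moderate. By Lemma 2.5(a), one step takes polynomially many operations.

Let $p^*=z(t)-z$. Since the positive part is Lipschitz, Taylor's formula gives

$$\hat g_i(x(t))_+\nabla_z\hat g_i(x(t))=(\hat g_i+\nabla_z\hat g_i^Tp^*)_+\nabla_z\hat g_i+(\hat g_i)_+\nabla_{zz}^2\hat g_i\,p^*+O(\|p^*\|^2),$$

with a moderate constant. Expand $\nabla_z\Theta$ likewise and use $\nabla_z\Psi_K(x(t))=0$. This gives $\nabla\chi(p^*)=O(\|p^*\|^2)$. By strong convexity,

$$\|p-p^*\|\le C\|p^*\|^2$$

for a moderate $C\ge1$.

A moderate bound on $t$ ensures $\|z(t)\|\le\min\{\eta/2,1/(2C)\}$. The iterates then stay in $\|z\|\le\eta$, and the error after $j$ steps is at most $2^{-2^j}$. Polynomially many steps reach the accuracy $\gamma^2$. □

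Under the no-gap condition, one semidefinite program searches over all multipliers at once. The passage from third-order conditions to sums of squares follows the treatment of cubic polynomials in [11].

**Theorem 3.4.** *Suppose that the no-gap condition holds and that $M$ is a subspace. Let the rows of $E$ be the gradients at $0$ of all equalities and active inequalities. Let $\ell_2,\ell_3$ be the quadratic and cubic Taylor terms of $\ell$. Then $(0,\lambda,\mu)$ is a local saddle point if and only if $(\lambda,\mu)\in\Lambda$ and, for some $r\ge0$,*

$$\ell_2(x)+\ell_3(x)+r\big(\|Ex\|^2+\|x\|^4\big)\tag{3.12}$$

*is a sum of squares. On these instances SADDLE reduces to semidefinite feasibility.*

*Proof.* Fix $(\lambda,\mu)\in\Lambda$. Since $M$ is a subspace, $M=\ker E$. Let $\rho_0$ be defined like $\rho$, using the linearized constraints. Its zero set is $M$, and $\rho-\rho_0=O(\|x\|^2)$. By Hoffman's error bound, $\rho_0$ and $\|Ex\|$ are within constant factors of each other. Near $0$, the same therefore holds for $\rho^2+\|x\|^4$ and $\|Ex\|^2+\|x\|^4$.

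At a saddle point, (3.12) is thus nonnegative near $0$ for some $r$. Its quadratic part is then $\sum_iy_i^2$ for independent linear forms $y_i$, and $\ell_3$ vanishes on their common kernel. So $\ell_3=2\sum_iy_iq_i$ with quadratic forms $q_i$, and

$$\sum_iy_i^2+\ell_3+r'\|x\|^4=\sum_i(y_i+q_i)^2+\Big(r'\|x\|^4-\sum_iq_i^2\Big).$$

The last bracket is a sum of squares for large $r'\ge r$, because $\|x\|^4$ has a positive definite Gram matrix in the quadratic monomials. Hence (3.12) is a sum of squares with $r'$ in place of $r$.

Conversely, nonnegativity of (3.12) gives $\ell\ge-C(\rho^2+\|x\|^4)$ near $0$. If the triple is not a saddle point, there are $x^k\to0$ with $\ell(x^k)+k\rho(x^k)^2<0$. Then $\ell(x^k)<0$ and $\rho(x^k)=o(\|x^k\|^2)$. Along a subsequence, $x^k/\|x^k\|\to d\in M$.

Choose $(\lambda',\mu')\in\Lambda$ whose Hessian is positive at $d$, and let $\ell'$ be its function (3.2). Since $\lambda_i'-\lambda_i\ge0$ on $I\setminus J$, we have $\ell'\le\ell+C'\rho$. Thus $\ell'(x^k)\le o(\|x^k\|^2)$, contradicting positivity at $d$.

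Finally, $\Lambda$ is a rational polyhedron and the coefficients of (3.12) are affine in $(\lambda,\mu,r)$. A Gram matrix of order $O(n^2)$ gives the required semidefinite program. □

We turn to the converses. They build on the example $t^4+st$.

A *circuit program* has variables $y_1,\dots,y_k$, some of them required to be nonnegative, together with *gates* $w_1,\dots,w_p$ and a variable $s$. It has the form

$$\min\ \|a(y,w)\|^2+su\qquad\text{s.t.}\quad w_j=Q_j(y,w_1,\dots,w_{j-1})\ \ (1\le j\le p),\qquad s=0.\tag{3.13}$$

Here the $Q_j$ are quadratic forms, $a$ is a vector of linear forms, and $u$ is one of the gates.

At the origin the constraint gradients are distinct coordinate vectors, up to sign. So LICQ holds, the multiplier is zero, and $M'=\{w=0,\ s=0\}$. The Hessian form on $M'$ is $2\|a(y,0)\|^2$. On the feasible set the objective is $\|a\|^2$, so the origin is a global minimizer.

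**Lemma 3.5.** *A circuit program has a local saddle point at the origin if and only if there is $C$ such that $|u|\le C\|a\|$ at all feasible points near the origin.*

*Proof.* Suppose that $\Psi_r\ge0$ near $0$. At a nearby feasible point, change $s$ to $-u/(2r)$. This gives $\|a\|^2-u^2/(4r)\ge0$.

Conversely, take $x$ near $0$. Set $s$ and all $y_i$ that violate their sign constraints to zero, and recompute the gates in order. This gives a feasible point at distance $O(\rho(x))$ from $x$. Hence $|u|\le C'(\|a\|+\rho)$ at $x$. Since $|s|\le\rho$,

$$\ell\ge\|a\|^2-C'\rho(\|a\|+\rho)\ge-C''\rho^2.$$

Now apply Lemma 3.1. □

**Theorem 3.6.** *Restrict SADDLE to quadratic data for which $x^*$ is the unique global minimizer and satisfies LICQ. Then it is*

*(a) PosSLP-hard when the nullity is one;*

*(b) coNP-hard when the nullity is two, even with no inequality constraints;*

*(c) $\forall\mathbb R$-complete when the Hessian form is nonnegative on $M$ and vanishes there on exactly one ray.*

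*Proof.* Let a pair of gates $(w,u)$ represent the quotient $w/u$. Sums, differences, and products are represented by the new pairs

$$(wu'\pm w'u,\ uu'),\qquad(ww',\ uu').\tag{3.14}$$

In each construction below, $u^2$ denotes one further gate.

(a) Take $y=(t,z)$ with $z\ge0$, and represent $1$ by $(t^2,t^2)$. Applying (3.14) to a PosSLP instance with value $\beta$ produces gates $u=t^{2e}$, with $e\ge1$, and $w=\beta u$. Put

$$a=(z+w,\ u^2).$$

The origin is the only feasible zero of $a$. The Hessian form on $M'$ is $2z^2$, so the nullity is one.

If $\beta\ge1$, then $0\le u\le z+w$ on the feasible set. If $\beta\le0$, the feasible choice $z=-w$ gives $\|a\|=u^2$. By Lemma 3.5, a saddle point exists exactly when $\beta>0$.

(b) It is NP-hard to decide whether a univariate polynomial, given by a sequence of ring operations, has a zero in $[-1,1]$. We recall the argument, which comes from Plaisted [20] and Perrucci and Sabia [21].

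Given a 3-CNF formula in $k$ variables, let $p_1,\dots,p_k$ be the first $k$ primes and $\Pi$ their product. Let $T_j$ be the Chebyshev polynomials. The zeros of $T_\Pi-1$ are the points $\xi=\cos(2\pi b/\Pi)$ with $b\in\mathbb Z$. At such a point,

- $T_{\Pi/p_i}(\xi)-1$ vanishes exactly when $p_i\mid b$;
- $\sum_{j=0}^{p_i-1}T_j(T_{\Pi/p_i}(\xi))$ vanishes exactly when $p_i\nmid b$.

Assign these two polynomials to the $i$th variable and its negation. Assign to each clause the product over its literals. Let $P$ be $(T_\Pi-1)^2$ plus the sum of the squared clause polynomials. By the Chinese remainder theorem, $P$ has a zero in $[-1,1]$ exactly when the formula is satisfiable. The Chebyshev recurrence and the identity $T_{ij}=T_i\circ T_j$ compute $P$ in polynomially many ring operations.

Now take $y\in\mathbb R^2$. Represent $1$ by $(\|y\|^2,\|y\|^2)$ and $\xi$ by $(y_1^2-y_2^2,\|y\|^2)$. Then $\xi$ is constant on rays and ranges over $[-1,1]$. Rule (3.14) produces gates $u=\|y\|^{2e}$ and $w=P(\xi)u$. Put

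$$a=(w,\ u^2).$$

The origin is the only feasible zero of $a$, and the nullity is two.

If $P$ has no zero in $[-1,1]$, then $u\le C|w|$. If it has one, then $\|a\|=u^2$ along a ray. By Lemma 3.5, a saddle point exists exactly when the formula is unsatisfiable.

(c) It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$, and $\xi_i\xi_j=1$ has a solution with all $\xi_i\in[1/2,2]$ [22].

Substitute $\xi_i=(z_0+z_i)/(2z_0)$ and multiply each equation by $4z_0^2$. Add the equations $(z_i+z_i'-3z_0)^2=0$. This gives quadratic forms $q=(q_1,\dots,q_p)$ in a vector $z$ that collects $z_0,z_i,z_i'$. Any nonzero common zero $z\ge0$ has $z_0>0$. Such a zero therefore exists exactly when the original system is solvable.

Take $y=(t,z)\ge0$ and the gates $v=t^2$, $u=v^2$, $u^2$, and $q_j(z)$. Put

$$a=\big(\mathbf 1^Tz-v,\ q_1,\dots,q_p,\ u^2\big).$$

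The origin is the only feasible zero of $a$. The Hessian form on $M$ is $2(\mathbf 1^Tz)^2$, which vanishes exactly on the ray $z=0$, $t\ge0$.

If $q(z^0)=0$ with $z^0\ge0$ and $\mathbf 1^Tz^0=1$, then $z=vz^0$ gives $\|a\|=u^2$. So there is no saddle point. Otherwise compactness gives $(\mathbf 1^Tz)^2\le C\|q(z)\|$ for $z\ge0$. At feasible points near the origin we then have

$$u=v^2\le2(\mathbf 1^Tz)^2+2(\mathbf 1^Tz-v)^2\le C'\|a\|,$$

and a saddle point exists. Membership in $\forall\mathbb R$ is Theorem 3.2. □

The last theorem contains the converse of Theorem 3.4. It uses the mechanism behind the example in [9]: indefinite constraints can create growth in every direction without helping any single multiplier.

**Theorem 3.7.** *Restrict SADDLE to quadratic data for which $x^*$ is the unique global minimizer and satisfies MFCQ and the no-gap condition. Then it is*

*(a) equivalent to semidefinite feasibility when $M$ is a subspace;*

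*(b) coNP-hard when $M$ is unrestricted.*

*Proof.* (a) One reduction is Theorem 3.4. For the other, we first bound the variables. By Lemma 2.4, a feasible system $A_0+\sum_jy_jA_j\succeq0$ has a solution with $\|y\|_\infty\le2^{2^p}$, where $p$ is polynomial in its length. It is therefore feasible exactly when

$$y_0A_0+\sum_jy_jA_j\succeq0,\qquad t_0\ge\tfrac12,\qquad t_{i+1}\ge t_i^2\ \ (0\le i<p),\qquad y_0\ge t_p$$

has a solution with all variables in $[-1,1]$. These conditions form a linear matrix inequality. So it suffices to treat

$$B_0+\sum_{j=1}^ky_jB_j\succeq0,\qquad y\in[-1,1]^k,\tag{3.15}$$

with matrices of some order $e$.

For $u,v\in\mathbb R^e$, put $Q_j=u^TB_ju+v^TB_jv$ for $0\le j\le k$. Fix an integer $\beta>\|B_0\|$. Let $Q_{k+1},\dots,Q_{k+2e}$ be the forms $\beta(u_i^2-v_i^2)$ and $2\beta u_iv_i$. Consider

$$\min\ Q_0+\sum_{j\ge1}\tau_j\qquad\text{s.t.}\quad \pm Q_j\le\tau_j\quad(1\le j\le k+2e).$$

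At the origin MFCQ holds and $M=\{\tau=0\}$. The multipliers correspond to $y\in[-1,1]^{k+2e}$, with $\ell=Q_0+\sum_{j\ge1}y_jQ_j$. Moreover,

$$Q_0+\sum_{j\ge1}|Q_j|\ge(\beta-\|B_0\|)(\|u\|^2+\|v\|^2).$$

This gives both unique global minimality and the no-gap condition.

On $M$ we have $\rho^2=O(\|(u,v)\|^4)$. By Lemma 3.1, a multiplier gives a saddle point exactly when the quadratic form $\ell(u,v)$ is nonnegative. In that case the identity

$$\ell(u,0)+\ell(0,u)=2u^T\Big(B_0+\sum_{j=1}^ky_jB_j\Big)u$$

yields (3.15). Conversely, a solution of (3.15), extended by zeros, makes $\ell$ nonnegative.

(b) Let a graph have adjacency matrix $A$ and independence number $\alpha$. For an integer $k\ge2$, put

$$B=(2k-1)(I+A)-2\cdot\mathbf 1\mathbf 1^T.$$

By the Motzkin–Straus theorem [23], the minimum of $u^TBu$ on the unit simplex is $(2k-1)/\alpha-2$. This is positive if $\alpha<k$ and negative otherwise. With an integer $\beta>\|B\|$, consider

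$$\begin{aligned}\min\quad& u^TBu+v^TBv+2\beta(\mathbf 1^Tu)(\mathbf 1^Tv)+\tau\\ \text{s.t.}\quad&\pm\beta(\|u\|^2-\|v\|^2)\le\tau,\qquad u,v\ge0 .\end{aligned}$$

At the origin MFCQ holds and $M=\{u,v\ge0,\ \tau=0\}$. Unique global minimality and the no-gap condition follow from

$$2(\mathbf 1^Tu)(\mathbf 1^Tv)+\big|\|u\|^2-\|v\|^2\big|\ge\|u\|^2+\|v\|^2\qquad(u,v\ge0).$$

As in (a), a saddle point forces $\ell\ge0$ on $M$. Since $\ell(u,0)+\ell(0,u)=2u^TBu$, this implies $\alpha<k$.

Conversely, let $\alpha<k$, and give each of the two quadratic constraints the multiplier $1/2$. The quadratic form $\ell(u,v)$ is then positive at all nonzero $(u,v)\ge0$. By compactness, $\ell+r\|(-u,-v)_+\|^2\ge0$ for large $r$, so a saddle point exists. Deciding whether $\alpha<k$ is coNP-hard. □

*Example 3.8.* The doubly exponential penalty in Theorem 3.2 is needed already at nullity one. Consider the problem in $2k+2$ variables

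$$\begin{aligned}\min\quad&a_k^2+sb_k\\ \text{s.t.}\quad&a_1=t^2/4,\qquad b_1=t^2,\qquad s=0,\\&a_{j+1}=a_j^2,\qquad b_{j+1}=b_j^2\qquad(1\le j<k).\end{aligned}\tag{3.16}$$

The origin is its unique global minimizer, LICQ holds, and the nullity is one. On the feasible set $b_k=2^{2^k}a_k$, so a local saddle point exists by Lemma 3.5.

Keep the gate equations and set $s=-b_k/r$. At the zero multiplier this gives $L_r=a_k^2-b_k^2/(2r)$. Every penalty parameter that yields a saddle point therefore satisfies

$$r\ge2^{2^{k+1}-1}.$$

With twenty variables, this bound is $2^{1023}$.

These results show what can be expected from the search for milder existence conditions proposed in [5]. Theorems 3.3 and 3.4 give necessary and sufficient tests in two settings where the usual second-order conditions fail, and both tests are optimal up to polynomial-time reductions. In the settings of Theorems 3.6(b), 3.6(c), and 3.7(b), every sufficient condition that has short certificates checkable in polynomial time must miss some saddle points, unless NP = coNP.
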